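# A Short Proof of the 2-Approximation Guarantee for Stochastic Inventory Control with Lost Sales

Claude

*Autonomous unpublished manuscript*

Levi, Janakiraman and Nagarajan proved that the *dual-balancing policy* has at most twice the optimal expected cost in the finite-horizon lost-sales model with a fixed lead time, independent demands, time-dependent holding costs, and non-increasing ordering costs and lost-sales penalties. This paper gives a short, self-contained proof of their theorem.

The proof uses a *shadow system*, which receives the deliveries of the dual-balancing policy but sees only the demand that the optimal policy serves. Comparing the on-hand inventory of the shadow with that of the optimal policy reduces the lost-sales bound to a summation by parts, and the probabilistic step to one application of Harris's inequality. Under the same cost assumptions, the argument also covers integral orders, order capacities, and nonnegative demands that are non-decreasing functions of independent observed innovations. An example shows that the guarantee can fail under general stochastic non-crossing lead times.

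*Key words:* inventory; approximation algorithms; dual-balancing; lost sales; Harris's inequality

*MSC subject classification:* Primary: 90B05; Secondary: 68W25

## 1. Introduction

This paper revisits the periodic-review inventory problem with one item, one location, a positive lead time and lost sales. A manager orders in each period, pays for ordering and for holding stock, and pays a penalty for each unit of demand that finds the shelf empty. It has been known since the work of Karlin and Scarf [5] and Morton [9] that the optimal order depends on every outstanding order separately. The dimension of the dynamic program therefore grows with the lead time, and simple policies with worst-case guarantees are valuable. (For recent guarantees in continuous-review models, see Hu [4].)

Levi, Pál, Roundy and Shmoys [7] introduced dual-balancing for models with backlogging. Each order is charged with all the holding costs its units will ever incur, and its size is chosen so that the expectation of this charge equals the expected shortage cost in the period of arrival. Their analysis splits the periods into two sets by comparing inventory positions. The optimal policy pays for the holding charges of one set and for the shortage charges of the other. The set to which a period belongs is known when the order is placed, and a factor of 2 follows.

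Levi, Janakiraman and Nagarajan [6, Theorem 3.1] obtained the same factor with lost sales. (All numbering refers to the manuscript version of [6].) Here a higher inventory position does not imply more stock a lead time later, so they compare *truncated inventory positions* throughout the lead time. Holding costs are bounded by matching supply units. Penalties are bounded by a backward procedure that marks intervals of periods, which must be modified when penalties vary over time. The resulting partition depends on future demands. Three further lemmas deal with this by describing how truncated positions can cross and by conditioning on the first crossing.

We keep the two-set scheme of [7] and obtain the sets from a single auxiliary recursion, the shadow system. The shadow always holds at least as much stock as the dual-balancing policy. The surplus acts as a potential, so the penalty bound becomes a telescoping sum. Moreover, the shadow's lead over the optimal policy is monotone in the demands, as one line of algebra shows. The proof thus needs no truncated positions, unit matching, marked intervals or crossing times, and it treats ordering costs and time-dependent parameters directly.

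Several ingredients come from earlier work. Lemma 3.1 is a counting version of the holding-cost argument of [6, 7]. Monotonicity of the marginal costs in the demands is used in [6, Section 5.4] to treat autoregressive demand. Chao et al. [1] use associated demand processes to analyze a balancing policy for perishable goods with lead times, together with a transient unit-matching rule. Our use of Harris's inequality is an instance of the association idea. Zhang, Ayer and White [10] place an imaginary policy between the balancing and optimal policies in a perishable model with zero lead time. The contribution here is the particular shadow system, which we have not seen elsewhere, and the short analysis it permits.

Section 2 states the model. Section 3 defines the policy and proves the theorem; the entire analysis is in Section 3.2. Section 4 discusses extensions and is not needed for the main result.

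## 2. The Lost-Sales Model

The periods are $1,\dots,T$, and the lead time is an integer $L$ with $1\le L<T$. The demands $D_1,\dots,D_T$ are nonnegative and independent, with finite means. They need not be identically distributed. Let $\mathcal F_s$ be the information available at the start of period $s$, which is generated by $D_1,\dots,D_{s-1}$. An interval subscript denotes a sum, so that $D_{[s,t]}=\sum_{j=s}^tD_j$, and similarly for half-open intervals.

We index each order by the period in which it *arrives*. Let $Q_t\ge0$ be the quantity delivered at the start of period $t$. The quantities $Q_1,\dots,Q_L$ are given, with the initial stock included in $Q_1$. For $t>L$, a policy chooses $Q_t$ at the start of period $t-L$, using only $\mathcal F_{t-L}$. The inventory on hand after delivery, $I_t$, and the sales, $S_t$, satisfy

$$
I_1=Q_1,\qquad S_t=\min\{I_t,D_t\},\qquad I_{t+1}=I_t-S_t+Q_{t+1}=(I_t-D_t)^++Q_{t+1}. \tag{1}
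$$

A unit delivered in period $t$ costs $c_t$, a unit left at the end of period $t$ costs $h_t$, and a unit of demand lost in period $t$ costs $p_t$. Throughout the paper,

$$
h_t\ge0,\qquad c_1\ge\dots\ge c_T\ge0,\qquad p_1\ge\dots\ge p_T\ge0. \tag{2}
$$

The prices $c_1,\dots,c_L$ concern only the given deliveries and may be set equal to $c_{L+1}$. We put $c_{T+1}=p_{T+1}=Q_{T+1}=0$. A superscript names the policy when needed.

## 3. Dual-Balancing Policy for the Lost-Sales Model

### 3.1 Dual-Balancing Policy

For accounting purposes, let units be sold in order of delivery. For $r\ge t$, the number of units from the first $t$ deliveries that remain at the end of period $r$ is then $(I_t-D_{[t,r]})^+$. Of these,

$$R_{tr}=\min\{Q_t,\,(I_t-D_{[t,r]})^+\}$$

come from delivery $t$. The *marginal holding cost* of that delivery, including its ordering cost, and the *lost-sales cost* of period $t$ are

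$$
H_t=c_tQ_t+\sum_{r=t}^Th_rR_{tr},\qquad \Pi_t=p_t(D_t-I_t)^+=p_t(D_t-S_t). \tag{3}
$$

The total cost is $\sum_{t=1}^T(H_t+\Pi_t)$. The terms with $t\le L$ are nonnegative and do not depend on the policy. As in [6], we omit them and write

$$\mathcal C(P)=\sum_{t>L}(H_t^P+\Pi_t^P).$$

A guarantee of 2 for $\mathcal C$ implies the same guarantee for the total cost.

The dual-balancing policy $B$ chooses each $Q_t^B$, $t>L$, so that

$$
E[H_t^B\mid\mathcal F_{t-L}]=E[\Pi_t^B\mid\mathcal F_{t-L}]. \tag{4}
$$

Such a quantity exists whenever $c_t+h_t>0$. Indeed, both sides are continuous in $Q_t^B$, the left side grows from $0$ to infinity, and the right side is finite, nonnegative and non-increasing. The analysis uses no property of $B$ other than (4). Since $\Pi_t^B\le p_tD_t$, both costs in (4) are integrable.

### 3.2 Analysis - Independent Demands

Fix any policy $P$, for instance an optimal one, and run $B$ and $P$ on the same demands. The *shadow system* is the lost-sales system whose deliveries are those of $B$ and whose demands are the sales of $P$:

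$$
\hat I_1=Q_1,\qquad \hat S_t=\min\{\hat I_t,S_t^P\},\qquad \hat I_{t+1}=\hat I_t-\hat S_t+Q_{t+1}^B=(\hat I_t-S_t^P)^++Q_{t+1}^B. \tag{5}
$$

Since $S_t^P\le D_t$, induction in (1) and (5) gives

$$
\Delta_t:=\hat I_t-I_t^B\ge0\qquad(1\le t\le T+1). \tag{6}
$$

Partition the periods $1,\dots,T$ into

$$\mathcal T_H=\{t:\hat I_t\le I_t^P\},\qquad \mathcal T_\Pi=\{t:\hat I_t>I_t^P\}.$$

The three systems coincide in periods $1,\dots,L$, so these periods lie in $\mathcal T_H$. The first two lemmas hold on every sample path.

**LEMMA 3.1** $\ \sum_{t\in\mathcal T_H}H_t^B\le\sum_{t=1}^TH_t^P$.

PROOF. Write $H_s=\sum_{r\ge s}[(c_r-c_{r+1})Q_s+h_rR_{sr}]$. Fix $r$, and let $t$ be the last period of $\mathcal T_H$ in $[1,r]$. Then $I_t^B\le\hat I_t\le I_t^P$, and the shadow sells no more than $P$ in any period. Hence

$$
\begin{aligned}
\sum_{s\in\mathcal T_H,\,s\le r}Q_s^B&\le Q_{[1,t]}^B=\hat I_t+\hat S_{[1,t)}\le I_t^P+S_{[1,t)}^P\le\sum_{s\le r}Q_s^P,\\
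\sum_{s\in\mathcal T_H,\,s\le r}R_{sr}^B&\le(I_t^B-D_{[t,r]})^+\le(I_t^P-D_{[t,r]})^+\le\sum_{s\le r}R_{sr}^P.
\end{aligned}
$$

Multiply the first line by $c_r-c_{r+1}\ge0$ and the second by $h_r\ge0$, and sum over $r$. $\square$

**LEMMA 3.2** $\ \sum_{t\in\mathcal T_\Pi}\Pi_t^B\le\sum_{t\in\mathcal T_\Pi}\Pi_t^P$.

PROOF. We have $\Delta_1=0$ and $\Delta_{t+1}-\Delta_t=S_t^B-\hat S_t$. Summation by parts, with (2) and (6), gives

$$\sum_{t=1}^Tp_t(S_t^B-\hat S_t)=\sum_{t=1}^T(p_t-p_{t+1})\Delta_{t+1}\ge0.$$

Now $\hat S_t=\min\{\hat I_t,I_t^P,D_t\}$. If $t\in\mathcal T_H$, then $\hat S_t=\min\{\hat I_t,D_t\}\ge S_t^B$, so term $t$ on the left is nonpositive and can be dropped. If $t\in\mathcal T_\Pi$, then $\hat S_t=S_t^P$, so that term equals $\Pi_t^P-\Pi_t^B$. $\square$

Independence enters only through *Harris's inequality* [2, 3]. Let $X$ be a vector of independent real random variables, and let $f$ and $g$ be non-decreasing in each coordinate, with $f(X)$ integrable and $g$ bounded. Then

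$$E[f(X)g(X)]\ge E[f(X)]\,E[g(X)].$$

(For one variable, take expectations in $(f(X)-f(X'))(g(X)-g(X'))\ge0$, where $X'$ is an independent copy of $X$. For several, integrate out one coordinate at a time.)

**LEMMA 3.3** *For each $t>L$, we have* $E[\mathbb 1(t\in\mathcal T_\Pi)\,(\Pi_t^B-H_t^B)]\ge0$.

PROOF. Condition on $\mathcal F_{t-L}$. The deliveries of both policies through period $t$ become constants, and we view all quantities below as functions of the independent demands $D_{t-L},\dots,D_T$.

By (1), $I_s^B$ and $I_s^P$ are non-increasing functions for $s\le t$. By (3), $\Pi_t^B-H_t^B$ is therefore non-decreasing. Subtracting (5) from (1) gives, for $s<t$,

$$
I_{s+1}^P-\hat I_{s+1}=\min\{I_s^P-\hat I_s,\ (I_s^P-D_s)^+\}+Q_{s+1}^P-Q_{s+1}^B. \tag{7}
$$

By induction, $I_t^P-\hat I_t$ is non-increasing, so $\mathbb 1(t\in\mathcal T_\Pi)$ is non-decreasing. Harris's inequality and (4) yield

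$$E[\mathbb 1(t\in\mathcal T_\Pi)(\Pi_t^B-H_t^B)\mid\mathcal F_{t-L}]\ \ge\ \Pr(t\in\mathcal T_\Pi\mid\mathcal F_{t-L})\,E[\Pi_t^B-H_t^B\mid\mathcal F_{t-L}]=0.$$

Taking expectations completes the proof. $\square$

**THEOREM 3.1** (Levi, Janakiraman and Nagarajan [6]) *Suppose that the lead time is fixed, the demands are independent with finite means, and the costs satisfy (2). Then $E[\mathcal C(B)]\le2E[\mathcal C(P)]$ for every policy $P$.*

PROOF. Add Lemmas 3.1 and 3.2, and cancel the terms $H_t^B=H_t^P$ with $t\le L$. This gives

$$\mathcal C(P)\ge\sum_{t>L}\big[H_t^B+\mathbb 1(t\in\mathcal T_\Pi)(\Pi_t^B-H_t^B)\big].$$

By Lemma 3.3 and (4), $E[\mathcal C(P)]\ge\sum_{t>L}E[H_t^B]=\tfrac12E[\mathcal C(B)]$. $\square$

**Relation to the original partition.** Unrolling (7) shows that $t\in\mathcal T_\Pi$ exactly when, for some $0\le s<t$, the difference $Q_{(s,t]}^B-Q_{(s,t]}^P$ exceeds the stock that $P$ has left at the end of period $s$ (zero for $s=0$). Thresholds of this kind, restricted to one lead time, appear in [6, Lemma 3.4]. The shadow tracks them over the whole past in a single state variable, and this is what makes the potential $\Delta_t$ available.

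**Randomized dual-balancing policy.** Suppose that the demands, the initial quantities and the orders of all policies are integers. The policy of [6] then uses $\mathcal F_{t-L}$, which now includes earlier coin tosses, to select an integer $q$ and a probability. A fresh coin decides between $Q_t^B=q$ and $Q_t^B=q+1$, in such a way that (4) holds.

Theorem 3.1 remains true for this policy. Put $t>L$ in $\mathcal T_\Pi$ if ordering $q$ would give $\hat I_t\ge I_t^P$, and put all other periods in $\mathcal T_H$. By integrality, whatever the coin shows, $\hat I_t\le I_t^P$ on $\mathcal T_H$ and $\hat I_t\ge I_t^P$ on $\mathcal T_\Pi$. This is all that Lemmas 3.1 and 3.2 require. The new indicator does not depend on the coin, and it is non-decreasing in the demands by (7). The average of $\Pi_t^B-H_t^B$ over the coin is non-decreasing and has conditional mean zero. Hence Lemma 3.3 also holds.

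## 4. Extensions

### 4.1 Capacitated Model

Suppose that every policy must satisfy $Q_t\le u_t$ for $t>L$, where the $u_t$ are given finite constants. We use the forced lost-sales costs of [6, Section 5.2], which adapt the accounting of Levi, Roundy, Shmoys and Truong [8].

Let $\Lambda_r=D_r-S_r$ be the demand lost in period $r$. For $L\le t\le T$, let the superscript $(t)$ denote the policy that receives the deliveries of $B$ through period $t$ and receives $u_j$ in each later period $j$. Then $\Lambda_r^{(t)}$ is non-decreasing in $t$ and equals $\Lambda_r^B$ for $t\ge r$. Also $\Lambda_r^{(L)}\le\Lambda_r^P$ for every feasible $P$. The cost forced by delivery $t$ is

$$\tilde\Pi_t=\sum_{r=t}^Tp_r\big(\Lambda_r^{(t)}-\Lambda_r^{(t-1)}\big).$$

Policy $B$ now satisfies (4) with $\tilde\Pi_t$ in place of $\Pi_t^B$. A solution exists in $[0,u_t]$ because $H_t^B$ vanishes at $0$ and $\tilde\Pi_t$ vanishes at $u_t$. Removing the unavoidable penalties, set

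$$\tilde{\mathcal C}(P)=\sum_{t>L}H_t^P+\sum_{r=1}^Tp_r\big(\Lambda_r^P-\Lambda_r^{(L)}\big),\qquad\text{so that}\qquad\tilde{\mathcal C}(B)=\sum_{t>L}(H_t^B+\tilde\Pi_t).$$

Consider a system that has $x$ units on hand in period $t$ and receives full capacity afterwards. By (1), its loss over $[t,j]$ is the larger of its loss over $[t,j)$ and $D_{[t,j]}-u_{(t,j]}-x$. Its loss over $[t,r]$ is therefore

$$
(K_{tr}-x)^+,\qquad\text{where}\quad K_{tr}=\max_{t\le j\le r}\big(D_{[t,j]}-u_{(t,j]}\big). \tag{8}
$$

The shadow, the partition and Lemma 3.1 are unchanged. The next lemma replaces Lemma 3.2.

**LEMMA 4.1** $\ \sum_{t\in\mathcal T_\Pi}\tilde\Pi_t\le\sum_{r=1}^Tp_r\big(\Lambda_r^P-\Lambda_r^{(L)}\big)$.

PROOF. Let $M_j=\Lambda_j^{(L)}+\sum_{t\in\mathcal T_\Pi,\,t\le j}(\Lambda_j^{(t)}-\Lambda_j^{(t-1)})$. By summation by parts, it suffices to prove $M_{[1,r]}\le\Lambda_{[1,r]}^P$ for every $r$. We use induction on $r$. If $\mathcal T_\Pi$ has no period in $[1,r]$, the claim follows from $\Lambda_j^{(L)}\le\Lambda_j^P$. Otherwise let $t$ be the last such period. Then $M_j\le\Lambda_j^{(t)}$ for all $j\le r$.

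Let $s\le t$ be the last period with $\Delta_s=0$. For $j\in[s,t)$ we have $\Delta_{j+1}>0$, so the shadow has stock left at the end of period $j$, and $\hat S_j=S_j^P$. Hence $\Delta_t=\Lambda_{[s,t)}^P-\Lambda_{[s,t)}^B$. Using (8) and $I_t^P\le I_t^B+\Delta_t$, we get

$$M_{[s,r]}\le\Lambda_{[s,t)}^B+(K_{tr}-I_t^B)^+\le\Lambda_{[s,t)}^P+(K_{tr}-I_t^P)^+\le\Lambda_{[s,r]}^P.$$

Adding the induction hypothesis for $s-1$ proves the claim. $\square$

By (8) and summation by parts,

$$\tilde\Pi_t=\sum_{r=t}^T(p_r-p_{r+1})\min\{u_t-Q_t^B,\ (K_{tr}-I_t^B)^+\}.$$

Given $\mathcal F_{t-L}$, this is non-decreasing in the demands. So Lemma 3.3 holds with $\tilde\Pi_t$ in place of $\Pi_t^B$, and the proof of Theorem 3.1 gives the following result, which is [6, Theorem 5.1].

**THEOREM 4.1** *With a fixed lead time, given capacities, independent demands and costs satisfying (2), we have $E[\tilde{\mathcal C}(B)]\le2E[\tilde{\mathcal C}(P)]$ for every feasible policy $P$.*

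### 4.2 Stochastic Non-crossing Lead Times

Theorem 5.2 of [6] states the guarantee for random lead times that do not cross and are independent of the demands. In that version of the policy, an order is charged with the sales lost from its arrival up to, but not including, the period in which the next order arrives. We do not prove this extension. The following example shows that, as stated in the manuscript, it needs an additional hypothesis.

Let $T=15$, $c=0$, $h=1$ and $p=4$, with no initial stock or outstanding orders. Let $D_3=1$, and let all other demands be zero. Every lead time is 1, except that the order placed in period 2 has lead time 2 with probability $1/4$. Orders never cross.

An order of size $x\le1$ in period 1 has holding cost $x$. It is charged with the loss in period 3 only if the next order is late, so its expected penalty is $\frac14\cdot4(1-x)$. Balancing gives $x=1/2$.

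An order of size $y\le1/2$ in period 2 is held for 12 periods if it is late, and is charged with the loss in period 3 otherwise. Balancing $\frac14\cdot12y$ against $\frac34\cdot4(\frac12-y)$ gives $y=1/4$.

All later orders are zero, so the expected cost is $2(\frac12+\frac34)=\frac52$. Ordering one unit in period 1 and nothing afterwards costs 1.

### 4.3 Analysis - Correlated Demands

Independence was used only to apply Harris's inequality, and a composition of non-decreasing functions is non-decreasing. This gives the following result.

**THEOREM 4.2** *Let $N_1,\dots,N_T$ be independent real random variables, and let $\mathcal F_s$ be generated by $N_1,\dots,N_{s-1}$. Suppose that each demand $D_t=g_t(N_1,\dots,N_t)$ is nonnegative with finite mean, where $g_t$ is non-decreasing in every coordinate. If the lead time is fixed and the costs satisfy (2), then the conclusions of Theorems 3.1 and 4.1 hold.*

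PROOF. Given $\mathcal F_{t-L}$, the two functions in the proof of Lemma 3.3, and in its capacitated version, are non-decreasing in the demands. They are therefore non-decreasing in $N_{t-L},\dots,N_T$. Apply Harris's inequality to these variables. All other steps are unchanged. $\square$

Theorem 4.2 includes the multiplicative model $D_t=D_{t-1}N_t$ with $D_0>0$ and $N_t>0$. It also includes the $AR(1)$ model $D_t=\rho_tD_{t-1}+N_t$ with $\rho_t\ge0$, provided that the demands are nonnegative. In both models, past demands reveal past innovations. These are the correlated demand models of [6, Theorems 5.5 and 5.6].

## References

[1] X. Chao, X. Gong, C. Shi, C. Yang, H. Zhang, and S. X. Zhou. Approximation algorithms for capacitated perishable inventory systems with positive lead times. *Management Science*, 64(11):5038–5061, 2018.

[2] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38(5):1466–1474, 1967.

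[3] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[4] M. Hu. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576, 2026.

[5] S. Karlin and H. Scarf. Inventory models of the Arrow-Harris-Marschak type with time lag. In K. J. Arrow, S. Karlin, and H. Scarf, editors, *Studies in the Mathematical Theory of Inventory and Production*, pages 155–178. Stanford University Press, 1958.

[6] R. Levi, G. Janakiraman, and M. Nagarajan. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Mathematics of Operations Research*, 33(2):351–374, 2008.

[7] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 32(2):284–302, 2007.

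[8] R. Levi, R. O. Roundy, D. B. Shmoys, and V. A. Truong. Approximation algorithms for capacitated stochastic inventory control models. *Operations Research*, 56(5):1184–1199, 2008.

[9] T. E. Morton. Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Review*, 11(4):572–596, 1969.

[10] C. Zhang, T. Ayer, and C. C. White III. 2-approximation algorithms for perishable inventory control when FIFO is an optimal issuing policy. arXiv:1605.01442, 2016.
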